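\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of the Convergence Rates of Proximal Iteratively Reweighted $\ell_1$ Methods for $\ell_p$ Regularization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Wang, Zeng and Wang on the proximal iteratively reweighted $\ell_1$ method for $\ell_p$ regularization. Under the \emph{Kurdyka-\L ojasiewicz} (KL) property, the iterates converge to a stationary point, and they do so finitely, linearly or sublinearly according to the KL exponent. We observe that once the signs have settled, the method satisfies the two basic inequalities of gradient descent, with no error term from the changing smoothing parameter. The rates then follow from a one-step scalar recursion.
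\end{abstract}

\section{Introduction}

Sparse solutions are sought throughout signal recovery, imaging and statistical learning. One widely used model for them is
\begin{equation}\label{prob}\tag{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
with a smooth loss $f$, a weight $\lambda>0$ and an exponent $p\in(0,1)$. The penalty is neither convex nor Lipschitz, and global minimization is strongly NP-hard \cite{GJY}.

Iteratively reweighted $\ell_1$ methods \cite{CWB,Lu,LWLY} replace $|x_i|^p$ by $(|x_i|+\epsilon_i)^p$ and linearize this term in $|x_i|$. To solve \eqref{prob} itself, one lets $\epsilon\to0$ along the iterations. Wang, Zeng and Wang showed in \cite{WZW19} that the signs of the iterates are then eventually constant, so that the problem becomes smooth in a reduced space. In \cite[Theorems 9 and 10]{WZW} they proved convergence and convergence rates for the proximal version of the method. Their hypothesis is the KL property of the smoothed objective in the variables $(x,\delta)$, where $\delta_i=\sqrt{\epsilon_i}$.

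That proof, like the one for the extrapolated method in \cite{WZW21}, follows the scheme of \cite{AB,ABS}, in which the gradient at an iterate is bounded by the step \emph{arriving} there. This requires a comparison of consecutive weights and leaves error terms in $\delta$. The rates in \cite{WZW} then come from a perturbed two-step recursion for the tails of the path length, solved separately for even and odd indices by the case distinction of \cite{AB}. General frameworks that accommodate such errors are available \cite{FGP,XLP}, but invoking them moves the work into the proof of the framework.

In this paper, we avoid the error terms altogether, by combining two observations.
\begin{enumerate}
\item When the signs are constant, the step \emph{leaving} $x^k$ is exactly a gradient step in $x$ for the reduced smoothed objective. Consecutive weights need not be compared.
\item Shrinking $\epsilon$ lowers the smoothed objective by at least a constant times the squared norm of its gradient in $\delta$. This gain is discarded in \cite{WZW,WZW21}; we keep it.
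\end{enumerate}
Write $r_k$ for the objective gap and $g_k$ for the norm of the full gradient in $(x,\delta)$. The two observations give, with constants $a,\beta>0$,
\[
r_k-r_{k+1}\ge a g_k^2,\qquad g_k\ge\beta\|x^{k+1}-x^k\|.
\]
This reduction (Lemma~\ref{lem.key}) is our contribution. What follows it is the classical argument for gradient flows and gradient descent, due to \L ojasiewicz \cite{Loj}, Polyak \cite{Pol}, and Absil, Mahony and Andrews \cite{AMA}; see \cite{FGP,LSJR} for the rates and \cite{FGP,BMMN} for finite termination at exponents below $1/2$. It takes a few lines, and we include it. We also prove the stability of signs, so no result from these papers is used as a black box.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and inequalities between vectors are componentwise. The support of $x$ is $\Ical(x)$. For an index set $\Jcal$, the vector $v_\Jcal\in\R^n$ agrees with $v$ on $\Jcal$ and is zero elsewhere. We write $\bar\partial\Phi$ for the limiting subdifferential and use only two immediate consequences of its definition. First, $\bar\partial\Phi(z)=\{\nabla\Phi(z)\}$ if $\Phi$ is $C^1$ near $z$. Second, $\nabla\psi(z)\in\bar\partial\Phi(z)$ if $\psi$ is a $C^1$ minorant of $\Phi$ near $z$ with $\psi(z)=\Phi(z)$.

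\section{Proximal iteratively reweighted $\ell_1$ method}

The smoothed objective is
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p,\qquad \epsilon\ge0.
\]
Algorithm~\ref{alg} and Assumption~\ref{ass} are those of \cite{WZW}. Throughout the paper, the assumption is in force, $\{(x^k,\epsilon^k)\}$ is generated by the algorithm, and $d^k:=x^{k+1}-x^k$.

\begin{algorithm}[H]
\caption{Proximal iteratively reweighted $\ell_1$ method (PIRL1)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^n$, $\epsilon^0\in\R^n_{++}$, $\mu\in(0,1)$, $\beta>L_f/2$.
\FOR{$k=0,1,2,\dots$}
\STATE $w_i^k= p(|x_i^k|+\epsilon_i^k)^{p-1}$ for $i=1,\dots,n$.
\STATE $x^{k+1}=\argmin_{x}\big\{\nabla f(x^k)^T(x-x^k)+\frac\beta2\|x-x^k\|^2+\lambda\sum_{i}w_i^k|x_i|\big\}$.
\STATE Pick any $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\mu\epsilon^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

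\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L_f$-Lipschitz, and the set $\{x\mid F(x)\le F(x^0,\epsilon^0)\}$ is bounded.
\end{assumption}

\subsection{Basic properties}

A point $x^*$ is \emph{stationary} for \eqref{prob} if
\begin{equation}\label{eq.stat}
\nabla_if(x^*)+\lambda p|x_i^*|^{p-1}\sign(x_i^*)=0\qquad\text{for all } i\in\Ical(x^*).
\end{equation}
The solution of the $k$th subproblem is characterized by
\begin{equation}\label{eq.opt}
\nabla_if(x^k)+\beta d_i^k+\lambda w_i^k\xi_i^k=0,\qquad i=1,\dots,n,
\end{equation}
where $\xi_i^k$ is a subgradient of $|\cdot|$ at $x_i^{k+1}$.

We begin with the usual descent estimate, in which we retain the gain from the update of $\epsilon$.

\begin{proposition}\label{prop.descent}
Let $\hat\beta:=\beta-L_f/2>0$. If $d_i^k=0$ for all $i\notin\Jcal$, then
\begin{equation}\label{eq.descent}
F(x^k,\epsilon^k_\Jcal)-F(x^{k+1},\epsilon^{k+1}_\Jcal)\ \ge\ \hat\beta\|d^k\|^2+(1-\mu)\sum_{i\in\Jcal}\lambda w_i^k\epsilon_i^k .
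\end{equation}
Moreover, $\{x^k\}$ is bounded and $d^k\to0$.
\end{proposition}

\begin{proof}
We use the concavity of $t^p$, then $|x_i^{k+1}|-|x_i^k|\le\xi_i^kd_i^k$ together with \eqref{eq.opt}:
\begin{align*}
\lambda(|x_i^{k+1}|+\epsilon_i^{k+1})^p-\lambda(|x_i^k|+\epsilon_i^k)^p
&\le\lambda w_i^k\big(|x_i^{k+1}|-|x_i^k|+\epsilon_i^{k+1}-\epsilon_i^k\big)\\
&\le-\big(\nabla_if(x^k)+\beta d_i^k\big)d_i^k-(1-\mu)\lambda w_i^k\epsilon_i^k .
\end{align*}
Summing over $i\in\Jcal$ and adding $f(x^{k+1})-f(x^k)\le\nabla f(x^k)^Td^k+\frac{L_f}2\|d^k\|^2$ gives \eqref{eq.descent}.

Now take $\Jcal=\{1,\dots,n\}$. Then $F(x^k)\le F(x^k,\epsilon^k)\le F(x^0,\epsilon^0)$, so $\{x^k\}$ is bounded. Hence $F(x^k,\epsilon^k)$ is bounded below, and \eqref{eq.descent} gives $\sum_k\|d^k\|^2<\infty$.
\end{proof}

The next statement, and the bound on the weights that proves it, are from \cite{WZW19}.

\begin{proposition}\label{prop.sign}
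There are an index set $\Ical$ and constants $C,\rho,K>0$ such that, for all $k\ge K$, we have $\Ical(x^k)=\Ical$ and
\begin{equation}\label{eq.sign}
\lambda w_i^k\le C,\qquad |x_i^k|>\rho,\qquad \sign(x_i^{k+1})=\sign(x_i^k)
\end{equation}
for every $i\in\Ical$. In particular, every cluster point of $\{x^k\}$ has support $\Ical$.
\end{proposition}

\begin{proof}
Let $C>0$ bound $\|\nabla f(x^k)+\beta d^k\|$ for all $k$, and define $\rho$ by $\lambda p(2\rho)^{p-1}=C$. Let $k$ be so large that $\|\epsilon^k\|<\rho$ and $\|d^k\|<\rho$. If $x_i^{k+1}\ne0$, then $|\xi_i^k|=1$, and \eqref{eq.opt} gives $\lambda w_i^k\le C$, that is, $|x_i^k|+\epsilon_i^k\ge2\rho$. Hence $|x_i^k|>\rho>|d_i^k|$, and \eqref{eq.sign} holds for this $i$. In particular $\Ical(x^{k+1})\subseteq\Ical(x^k)$ for all large $k$, so the supports are eventually constant.
\end{proof}

\subsection{Kurdyka-\L ojasiewicz property}

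\begin{definition}[KL property \cite{ABS}]
A function $\Phi$ has the KL property at $z^*$ if there are $\eta>0$ and a continuous concave function $\phi:[0,\eta)\to\R_+$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\phi'\big(\Phi(z)-\Phi(z^*)\big)\,\dist\big(0,\bar\partial\Phi(z)\big)\ge1
\]
for all $z$ near $z^*$ with $0<\Phi(z)-\Phi(z^*)<\eta$. It has exponent $\theta\in[0,1)$ at $z^*$ if one can take $\phi(s)=cs^{1-\theta}$ with $c>0$.
\end{definition}

Following \cite[\S2.2]{WZW}, we substitute $\epsilon_i=\delta_i^2$ and discard the components outside $\Ical$. With $V:=\{x\in\R^n\mid x=x_\Ical\}$, this gives the reduced function
\[
h(x,\delta):=f(x)+\lambda\sum_{i\in\Ical}(|x_i|+\delta_i^2)^p,\qquad (x,\delta)\in V\times V .
\]
It is $C^1$ on the open subset of $V\times V$ where $\Ical(x)=\Ical$. The hypothesis of \cite{WZW}, where $h$ is again denoted by $F$, is the KL property of $h$ at $(x^*,0)$. Proposition~\ref{prop.other} below covers the cases where the property is assumed instead for the unreduced or the unsmoothed objective.

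\section{The uniqueness of limit points}

Fix a cluster point $x^*$ of $\{x^k\}$. For $k\ge K$, define $\delta^k\in V$ by $\delta_i^k=\sqrt{\epsilon_i^k}$ for $i\in\Ical$, and put
\[
r_k:=h(x^k,\delta^k)-h(x^*,0),\qquad g_k:=\|\nabla h(x^k,\delta^k)\| .
\]

\begin{lemma}\label{lem.key}
Let $a:=\min\{\hat\beta/\beta^2,\ (1-\mu)/(4C)\}$. For all $k\ge K$,
\begin{equation}\label{eq.key}
r_k-r_{k+1}\ge a g_k^2\qquad\text{and}\qquad g_k\ge\beta\|d^k\| .
\end{equation}
Moreover, $r_k\downarrow0$ and $x^*$ is stationary.
\end{lemma}

\begin{proof}
For $i\in\Ical$ we have $\xi_i^k=\sign(x_i^{k+1})=\sign(x_i^k)$. So by \eqref{eq.opt},
\[
\frac{\partial h}{\partial x_i}(x^k,\delta^k)=\nabla_if(x^k)+\lambda w_i^k\sign(x_i^k)=-\beta d_i^k,
\qquad
\frac{\partial h}{\partial\delta_i}(x^k,\delta^k)=2\lambda w_i^k\delta_i^k .
\]
Since $d^k\in V$ and $\lambda w_i^k\le C$ on $\Ical$, it follows that
\[
\beta^2\|d^k\|^2\ \le\ g_k^2\ \le\ \beta^2\|d^k\|^2+4C\sum_{i\in\Ical}\lambda w_i^k\epsilon_i^k\ \le\ \frac{r_k-r_{k+1}}{a}.
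\]
The last step is \eqref{eq.descent} with $\Jcal=\Ical$, because $h(x^k,\delta^k)=F(x^k,\epsilon^k_\Ical)$. This proves \eqref{eq.key}.

Along a subsequence $(x^k,\delta^k)\to(x^*,0)$, so the monotone sequence $r_k$ tends to $0$. Then $g_k\to0$ by \eqref{eq.key}. Hence $\nabla h(x^*,0)=0$, which gives \eqref{eq.stat}.
\end{proof}

\begin{theorem}[{\cite[Theorem 9]{WZW}}]\label{thm.conv}
If $h$ has the KL property at $(x^*,0)$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to the stationary point $x^*$. Furthermore, for all large $k$,
\begin{equation}\label{eq.dist}
\|x^k-x^*\|\le\frac{\phi(r_k)}{a\beta}.
\end{equation}
\end{theorem}

\begin{proof}
If some $r_k$ is zero, so are all later ones. By \eqref{eq.key} the iterates are then eventually equal to $x^*$, and we are done. So let $r_k>0$ for all $k\ge K$.

Since $\delta^k\to0$ and $r_k\to0$, there is an open ball $B$ with center $x^*$ and radius $\tau>0$ such that the KL inequality $\phi'(r_k)g_k\ge1$ holds for every large $k$ with $x^k\in B$. For such $k$, the concavity of $\phi$ and \eqref{eq.key} give
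\begin{equation}\label{eq.tele}
\phi(r_k)-\phi(r_{k+1})\ \ge\ \phi'(r_k)\,a g_k^2\ \ge\ a g_k\ \ge\ a\beta\|d^k\| .
\end{equation}
Choose a large $m$ with $\|x^m-x^*\|+\phi(r_m)/(a\beta)<\tau$. If $x^m,\dots,x^k\in B$, then summing \eqref{eq.tele} gives $\|x^{k+1}-x^m\|\le\phi(r_m)/(a\beta)$, so $x^{k+1}\in B$. Thus \eqref{eq.tele} holds for all $k\ge m$, and $\sum_{j\ge k}\|d^j\|\le\phi(r_k)/(a\beta)$ for these $k$. The sequence therefore converges, its limit is the cluster point $x^*$, and \eqref{eq.dist} holds.
\end{proof}

\section{Local convergence rate}

By \eqref{eq.dist}, it remains only to estimate $r_k$. The following is the main theorem of \cite{WZW}, where part (i) is stated for $\theta=0$.

\begin{theorem}[{\cite[Theorem 10]{WZW}}]\label{thm.rate}
Let $x^k\to x^*$, and let $h$ have the KL property at $(x^*,0)$ with $\phi(s)=cs^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.
\begin{enumerate}
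\item[(i)] If $\theta\in[0,\frac12)$, then $x^k=x^*$ for all large $k$.
\item[(ii)] If $\theta\in(0,\frac12]$, then $\|x^k-x^*\|<c_1\gamma^k$ for some $c_1>0$, $\gamma\in(0,1)$ and all large $k$.
\item[(iii)] If $\theta\in(\frac12,1)$, then $\|x^k-x^*\|<c_2k^{-\frac{1-\theta}{2\theta-1}}$ for some $c_2>0$ and all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
If some $r_k$ is zero, then $x^k=x^*$ eventually and all three conclusions hold. Otherwise the KL inequality gives $g_k\ge r_k^\theta/c$ for large $k$. Put $b:=a/c^2$. By \eqref{eq.key} and \eqref{eq.dist}, there is $m$ such that for all $k\ge m$,
\[
r_k-r_{k+1}\ge b\,r_k^{2\theta}
\qquad\text{and}\qquad
\|x^k-x^*\|\le\frac{c}{a\beta}\,r_k^{1-\theta}.
\]

If $\theta<\frac12$, the first inequality gives $r_k^{1-2\theta}\ge b$, which contradicts $r_k\to0$. This proves (i), and also (ii) for $\theta<\frac12$.

If $\theta=\frac12$, it gives $0<r_{k+1}\le(1-b)r_k$. So (ii) holds with $\gamma=\sqrt{1-b}$.

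If $\theta>\frac12$, the convexity of $t^{1-2\theta}$ on $(0,\infty)$ gives
\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ \ge\ (2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ \ge\ (2\theta-1)b .
\]
Summing, we get $r_k\le\big[(2\theta-1)b(k-m)\big]^{-1/(2\theta-1)}$ for $k>m$, and (iii) follows.
\end{proof}

This completes the proof of the results of \cite{WZW}. As a supplement, we check that the hypothesis on $h$ follows from KL hypotheses that do not refer to $\Ical$. Comparisons of this kind are known; see \cite[Proposition 2.9]{WPY} and \cite[\S3.2]{WYZ}.

\begin{proposition}\label{prop.other}
Let $x^*$ be a cluster point of $\{x^k\}$, and let $H(x,\delta):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\delta_i^2)^p$ on $\R^n\times\R^n$.
\begin{enumerate}
\item[(a)] If $H$ has the KL property at $(x^*,0)$, then so does $h$, with the same $\phi$.
\item[(b)] If the objective of \eqref{prob} has exponent $\theta$ at $x^*$, then $h$ has exponent $\sigma:=\max\{\theta,\frac12\}$ at $(x^*,0)$.
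\end{enumerate}
Thus Theorems~\ref{thm.conv} and \ref{thm.rate} hold under the hypothesis of (a), and Theorems~\ref{thm.conv} and \ref{thm.rate}(ii)--(iii) hold under that of (b).
\end{proposition}

\begin{proof}
(a) Let $\bar z=(\bar x,\bar\delta)\in V\times V$ with $\Ical(\bar x)=\Ical$. Since $p<1$, for $i\notin\Ical$ and small $|x_i|$ we have
\[
\lambda(|x_i|+\delta_i^2)^p\ge\lambda|x_i|^p\ge-\nabla_if(\bar x)\,x_i .
\]
Replacing these terms of $H$ by the right-hand sides gives a $C^1$ minorant of $H$ near $\bar z$. It agrees with $H$ at $\bar z$ and has gradient $\nabla h(\bar z)$ there. Hence $\|\nabla h(\bar z)\|\ge\dist(0,\bar\partial H(\bar z))$. As $h=H$ on $V\times V$, the KL inequality passes to $h$.

(b) The same argument with $\delta=0$ shows that $G:=h(\cdot,0)$ has exponent $\theta$ at $x^*$. Near $(x^*,0)$, the numbers $|x_i|$, $i\in\Ical$, stay in a compact subset of $(0,\infty)$, so
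\[
h-G=O(\|\delta\|^2),\qquad \nabla_xh-\nabla G=O(\|\delta\|^2),\qquad \|\delta\|=O(\|\nabla_\delta h\|).
\]
With $[t]_+:=\max\{t,0\}$, it follows that
\[
[h-F(x^*)]_+^\sigma\le[G-F(x^*)]_+^\sigma+O(\|\delta\|^{2\sigma})=O(\|\nabla G\|+\|\delta\|)=O(\|\nabla h\|).\qedhere
\]
\end{proof}

The value $\frac12$ in (b) cannot be lowered when $x^*\ne0$. In that case $\Ical\ne\emptyset$, so $\nabla_\delta h(x^k,\delta^k)\ne0$, and \eqref{eq.key} gives $r_k>0$ for all $k\ge K$. The proof of Theorem~\ref{thm.rate} then rules out every exponent below $\frac12$ for $h$. In particular, case (i) occurs only when $x^*=0$.

\section{Conclusion}

We have reproved the convergence theorem and the rate theorem of \cite{WZW}, for every $\beta>L_f/2$ and every admissible choice of $\{\epsilon^k\}$. The simplification comes from evaluating the gradient at the start of each step and counting the decrease produced by the smoothing parameter. PIRL1 then satisfies the gradient descent inequalities \eqref{eq.key}. The proof needs no estimate of weight differences, no uniformized KL property and no recursion for tail sums.

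\end{document}
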